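# Time Optimal Problems with Boundary Controls for Diagonal Quasilinear Systems with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems with free terminal time for quasilinear parabolic systems with conormal boundary conditions, whose principal part is diagonal, uniformly elliptic and independent of the control. The domain is Lipschitz, of any dimension $N\ge2$. The data are $C^1$ in time, state and gradient, and may grow quadratically in the gradient. In space they are only measurable, under a subcritical Morrey condition. The states are continuous and subject to a target of finite codimension and to a pointwise constraint, assumed inactive just after the initial time. We prove Pontryagin's principle together with the Hamiltonian condition for the optimal time, which Raymond and Zidani obtained for one semilinear equation with smooth leading coefficients in a smooth domain. For $N\geq3$, the result fails at the critical Morrey exponent.

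**Keywords.** Time optimal problem, boundary controls, quasilinear parabolic systems, measurable coefficients, state constraints, Pontryagin's principle, Morrey spaces.

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $n_\Gamma$. Set $Q_T=\Omega\times]0,T[$ and $\Sigma_T=\Gamma\times]0,T[$. The state $y=(y^1,\dots,y^n)$ obeys

$$
\begin{aligned}
&\partial_ty-\operatorname{div}a(\cdot,y,\nabla y)+f(\cdot,y,\nabla y,v)=0\ \text{ in }Q_T,\\
&a(\cdot,y,\nabla y)\,n_\Gamma+g(\cdot,y,v)=0\ \text{ on }\Sigma_T,\qquad y(0)=y_0 .
\end{aligned}\tag{1}
$$

The control $v:Q_T\cup\Sigma_T\to\mathbb R^l$ has a boundary part and possibly a distributed part. It belongs to

$$V_{ad}(T)=\{v\mid v|_{Q_T}\in L^q,\ v|_{\Sigma_T}\in L^\sigma,\ v(x,t)\in K_V(x)\text{ a.e. in }Q_T\text{ and on }\Sigma_T\}.$$

The state constraints are

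$$\Phi(t,y(t))\in\mathcal C\ \text{ for all }t\in[0,T],\qquad \Psi(T,y(T))\in\mathcal T. \tag{2}$$

We consider the problem

$$(\mathcal P)\qquad \inf\{J(y,v,T)\mid T>0,\ v\in V_{ad}(T),\ (y,v,T)\text{ satisfies (1), (2)}\},$$

where

$$J(y,v,T)=\int_{Q_T}F(\cdot,y,\nabla y,v)\,dxdt+\int_{\Sigma_T}G(\cdot,y,v)\,dsdt+L(T,y(T)).$$

A full set of first order conditions consists of a minimum principle for $v$ and a condition on the Hamiltonian which accounts for the freedom of $T$. Raymond and Zidani proved both in [21, Theorem 2.1], after treating distributed controls in [20]. They consider one semilinear equation with $a=A(x)\nabla y$, where $A$ is symmetric with Hölder continuous first derivatives, in a domain of class $C^{2+\beta}$. Later papers on free terminal time deal with Dirichlet controls [1], linear equations [3], and second order conditions for semilinear equations with $N\le3$ [12].

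For fixed $T$, state constrained problems are treated in [4, 19] for semilinear equations and in [11, 17] for quasilinear equations with regular data. Nonsmooth quasilinear equations are studied in [2, 10] under an assumption of elliptic regularity in $W^{1,d}$ with $d>N$.

Such regularity is also central in [21]. The Hamiltonian contains the term $\int_\Omega a\cdot\nabla p$, and the adjoint state $p$ solves an equation with measure data. In [21] this term is defined by Hölder's inequality, after proving that $\nabla y\in L^\delta(0,T;L^d)$ with $\frac N{2d}+\frac1\delta<\frac12$. With measurable coefficients that estimate is false, even for optimal states (Example 2.1).

We show that no higher integrability is needed. The gradient of the state lies in a Morrey space (Theorem 3.1), and $|\nabla p|$ is integrable against every function of that space (Theorem 4.1). This leads to Theorem 2.1, which contains the main theorem of [21] and extends it as follows.

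- The domain is Lipschitz. The principal part may be nonsymmetric, time dependent, and merely measurable in $x$.
- The equation may be a system with diagonal principal part, nonlinear in $y$ and $\nabla y$. The functions $f$ and $F$ may grow quadratically in $\nabla y$.
- The lower bounds on $f_y$, $g_y$ and the condition $q\sigma+q>qN+2\sigma$ are removed.
- A pointwise constraint and a target are imposed together, and local optimality suffices.

We know of no earlier condition for the optimal time in state constrained boundary control with measurable or quasilinear principal part. Proposition 2.1 shows that our Morrey exponent is sharp when $N\ge3$.

Several tools are borrowed. Parabolic regularity in Sobolev–Morrey spaces for nonsmooth data is due to Griepentrog [8], and was applied to smooth dependence for quasilinear problems by Griepentrog and Recke [9]. Section 3 proves the version we need by Campanato's comparison method, with quadratic terms handled in the classical way [6, 7]. Section 4 uses Stampacchia's transposition method [22]. Section 5 combines the change of time of [20, 21] with diffuse perturbations [4, 14, 19]. In Section 6 the multipliers come from the classical argument by separation and Brouwer's theorem [23], and their qualified form from calmness [5, 19].

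## 2 Assumptions. Main results

Let $\kappa$ be the measure on $\overline\Omega$ equal to $dx$ on $\Omega$ and to $ds$ on $\Gamma$, and let $d\omega=d\kappa\,dt$. We write $\|\cdot\|_s$ for the norm of $L^s(\omega)$. **For $x\in\Gamma$ we set $f=g$ and $F=G$, and we give all gradients and fluxes the value $0$.** Target spaces are omitted from the notation, and a dot denotes the scalar product of vectors or matrices. We set

$$Y=C(\overline Q_T)\cap L^2(0,T;H^1(\Omega)),\qquad Y_0=\{z\in Y\mid z(0)=0\}.$$

For $z\in Y$, $\xi\in L^2(Q_T)$ and $m\in L^1(\omega)$, the equation $\partial_tz-\operatorname{Div}\xi=m$ means that

$$\int_\Omega(z(t)-z(0))\cdot\chi\,dx+\int_0^t\!\!\int_\Omega\xi\cdot\nabla\chi\,dxdt'=\int_0^t\!\!\int_{\overline\Omega}m\cdot\chi\,d\kappa dt' \tag{3}$$

for all $t\in[0,T]$ and all $\chi\in H^1(\Omega)\cap C(\overline\Omega)$. Thus $\operatorname{Div}$ includes the boundary condition.

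A *process* is a triple $(y,v,T)$ with $y\in Y$, $v\in V_{ad}(T)$, $y(0)=y_0$ and $\partial_ty-\operatorname{Div}a+f=0$. This is the meaning of (1). We do not assume that every control generates a process.

### 2.1 Assumptions

Subscripts denote partial derivatives, and $\zeta\in\mathbb R^{n\times N}$ is the gradient variable. We write $\eta$ for $\eta(t+|y|)$, where $\eta:\mathbb R^+\to[1,\infty[$ is nondecreasing.

**(A1)** $\Omega$ is bounded and locally the epigraph of a Lipschitz function, $y_0\in C(\overline\Omega)$, $q>\frac N2+1$ and $\sigma>N+1$. The multimapping $K_V$ is measurable on $\overline\Omega$, with nonempty closed values. The functions $M,M_1\in L^1(\kappa)$ are nonnegative, and for some $\gamma>0$,

$$\int_{B_r(x)\cap\overline\Omega}M\,d\kappa\le Cr^{N-2+\gamma}\qquad(x\in\overline\Omega,\ 0<r\le1). \tag{4}$$

**(A2)** The function $a(x,t,y,\zeta)\in\mathbb R^{n\times N}$ is measurable in $x$ and $C^1$ in $(t,y,\zeta)$. Its $i$-th row depends on $\zeta$ only through the $i$-th row of $\zeta$. For all $\xi\in\mathbb R^{n\times N}$,

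$$a_\zeta\xi\cdot\xi\ge\eta^{-1}|\xi|^2,\qquad|a_\zeta|\le\eta,\qquad|a|^2+|a_t|^2+|a_y|^2\le\eta\,(M(x)+|\zeta|^2).$$

**(A3)** The function $f$ is measurable in $x\in\overline\Omega$. The functions $f,f_t,f_y,f_\zeta$ are continuous in $(t,y,\zeta,v)$, and

$$|f|+|f_t|+|f_y|+|f_\zeta|^2\le\eta\,(M(x)+|\zeta|^2+|v|).$$

**(A4)** The function $F$ has the same regularity, and

$$|F|+|F_t|+|F_y|+|F_\zeta|^2\le\eta\,\big(M_1(x)+|\zeta|^2+1_\Omega(x)|v|^q+1_\Gamma(x)|v|^\sigma\big).$$

**(A5)** $S$ is a compact metric space and $Z$ is a Banach space. The mappings $L,\Phi,\Psi$ are $C^1$ from $\mathbb R^+\times C(\overline\Omega)$ into $\mathbb R$, $C(S)$, $Z$ respectively. The set $\mathcal C\subset C(S)$ is closed and convex with nonempty interior. The set $\mathcal T\subset Z$ is closed and convex. Its closed affine hull has finite codimension, and $\mathcal T$ has nonempty interior in this hull.

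**Remark 2.1.** Condition (4) holds if $M|_\Omega\in L^s$ with $s>N/2$ and $M|_\Gamma\in L^{\tilde s}$ with $\tilde s>N-1$. The assumptions of [21] imply (A1)–(A5), with $n=1$, $S=\overline\Omega$, $Z=\{0\}$, and $K_V=\{0\}$ in $\Omega$.

**Example 2.1.** We use the coefficients of Meyers [18]. In cylindrical coordinates $(r,\vartheta,x_3)$, let $\Omega=\{r<1,\ 0<x_3<1\}$. Let $a=A(x)\zeta$, where $A$ has eigenvalue $1/9$ in the angular direction and $1$ in the radial and axial directions. Take $f=0$, and $g=0$ on the two bases. On the lateral surface take $g=-v-\frac13\cos\vartheta$ and $K_V=[0,1]$. Let $y_0=r^{1/3}\cos\vartheta+r^2/2$.

The control $v\equiv1$ gives $\bar y=y_0+2t$, which is the largest state by comparison. Hence, for $x_0$ on the axis, it reaches the target $y(x_0,T)\ge2$ in minimal time. All our assumptions hold, but $\nabla\bar y(t)\notin L^3(\Omega)$ for every $t$, whereas [21] needs an exponent $d>3$.

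### 2.2 Statement of the main result

Let $(\bar y,\bar v,\bar T)$ be a process satisfying (2), with cost $\bar J$. We measure its distance to another process by $|T-\bar T|+\|y-\bar y\|_{C(\overline Q_{\min(T,\bar T)})}$. It is a *local solution* if $\bar J\le J(y,v,T)$ for all sufficiently close processes satisfying (2). It is *calm* if, for some $\bar r>0$ and all sufficiently close processes,

$$\bar J\le J(y,v,T)+\bar r\max_{0\le t\le T}\operatorname{dist}(\Phi(t,y(t)),\mathcal C)+\bar r\operatorname{dist}(\Psi(T,y(T)),\mathcal T).$$

A bar indicates evaluation along $(\bar y,\bar v,\bar T)$. Given $\nu\in\mathbb R$ and a function $p$, identified on $\Sigma_{\bar T}$ with its trace, we set $H=\nu F-p\cdot f$ and

$$\mathcal H(t)=\int_{\overline\Omega}(\nu\bar F-p\cdot\bar f-\bar a\cdot\nabla p)\,d\kappa,\qquad
\mathcal H_1(t)=\int_{\overline\Omega}(\nu\bar F_t-p\cdot\bar f_t-\bar a_t\cdot\nabla p)\,d\kappa .$$

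**Theorem 2.1.** *Assume (A1)–(A5). Let $(\bar y,\bar v,\bar T)$ be a local solution of $(\mathcal P)$, and suppose that for some $t_0\in]0,\bar T[$,*

$$\Phi(t,\bar y(t))\in\operatorname{int}\mathcal C\quad\text{for }0<t\le t_0. \tag{5}$$

*Set $\widetilde{\mathcal C}=\{z\in C(S\times[t_0,\bar T])\mid z(t)\in\mathcal C\text{ for all }t\}$. Then there exist $\nu\ge0$, a Radon measure $\lambda$ on $S\times[t_0,\bar T]$, $\mu\in Z'$ and a function $p$ with the following properties.*

*i) The multipliers satisfy*

$$(\nu,\lambda,\mu)\ne0,\qquad\langle\lambda,z-\bar\Phi\rangle\le0\ \ \forall z\in\widetilde{\mathcal C},\qquad\langle\mu,e-\bar\Psi\rangle\le0\ \ \forall e\in\mathcal T. \tag{6}$$

*ii) Let $\varpi$ be the measure $z\mapsto\langle\lambda,\bar\Phi_yz\rangle+\nu\bar L_yz(\bar T)+\langle\mu,\bar\Psi_yz(\bar T)\rangle$ on $\overline Q_{\bar T}$. On each interval $[\tau,\bar T]$ with $\tau>0$, $p$ is the solution, in the sense of Section 4, of*

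$$\begin{cases}-\partial_tp-\operatorname{div}(\bar a_\zeta^*\nabla p-\bar H_\zeta)+\bar a_y^*\nabla p=\bar H_y+\varpi|_{Q_{\bar T}},\\ (\bar a_\zeta^*\nabla p-\bar H_\zeta)n_\Gamma=\bar H_y+\varpi|_{\Sigma_{\bar T}},\qquad p(\bar T)=\varpi|_{\overline\Omega\times\{\bar T\}}.\end{cases} \tag{7}$$

*It belongs to $L^{\delta'}(\tau,\bar T;W^{1,d'}(\Omega))$ whenever $\frac N{2d}+\frac1\delta<\frac12$. With $\bar W=M+|\bar v|+|\nabla\bar y|^2$,*

$$\int_{\overline\Omega\times]\tau,\bar T[}\big(\bar W^{1/2}|\nabla p|+\bar W|p|\big)\,d\omega<\infty. \tag{8}$$

*In particular, $\mathcal H$ and $\mathcal H_1$ are given by absolutely convergent integrals and belong to $L^1(\tau,\bar T)$.*

*iii) For $\omega$-almost every $(x,t)$,*

$$H(x,t,\bar y,\nabla\bar y,\bar v)=\min_{v\in K_V(x)}H(x,t,\bar y,\nabla\bar y,v). \tag{9}$$

*iv) For almost every $t\in]0,\bar T[$,*

$$\mathcal H(t)+\int_t^{\bar T}\mathcal H_1(s)\,ds+\int_{S\times]t,\bar T]}\bar\Phi_t\,d\lambda+\nu\bar L_t+\langle\mu,\bar\Psi_t\rangle=0. \tag{10}$$

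*If $y_0$ is Hölder continuous, then ii) holds with $\tau=0$, and $\mathcal H\in BV([0,\bar T])$. If the solution is calm, one may take $\nu=1$.*

**Remark 2.2.** Condition (5) follows from the assumption $\Phi(0,y_0)\in\operatorname{int}\mathcal C$ of [21]. Identity (10) is the integrated form of (7), (9) in [21], up to misprinted signs there (compare (9) and (49) of that paper). For an autonomous minimal time problem with $F=G=0$ and $L=T$, it reads $\mathcal H\equiv-\nu$.

**Proposition 2.1.** *Let $N\ge3$. There is a problem for the heat equation in the unit ball, with a global solution $(\bar y,\bar v,1)$, which satisfies the assumptions of Theorem 2.1 except that (4) holds only with $\gamma=0$. In this problem $M\in L^{N/2}(\Omega)$, and all multipliers satisfying (6), (7), (9) give $\int_\Omega|\bar a\cdot\nabla p|\,dx=\infty$ for a.e. $t\in]\frac12,1[$.*

## 3 Linear parabolic equations. State equation

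Sections 3 and 4 are written on $[0,T]$ and apply equally on $[\tau,T]$. For $X=(x,t)\in\overline Q_T$, put

$$P_r(X)=B_r(x)\times]t-r^2,t],\qquad U_r(X)=P_r(X)\cap\overline Q_T.$$

For $s\in\{1,2\}$ and $\beta>0$, the Morrey space $\mathbb M^{s,\beta}$ is defined by the norm

$$\|m\|_{s,\beta}=\sup_{X\in\overline Q_T,\ 0<r\le1}\Big(r^{-N-s\beta}\int_{U_r(X)}|m|^s\,d\omega\Big)^{1/s}.$$

By (4) and Hölder's inequality, every $v\in V_{ad}(T)$ satisfies

$$M+|v|\in\mathbb M^{1,2\beta}\quad\text{if}\quad2\beta\le\gamma_0:=\min\Big(\gamma,\ 2-\tfrac{N+2}q,\ 1-\tfrac{N+1}\sigma\Big). \tag{11}$$

Data will be pairs $(\xi,m)$ in $D^\beta=\mathbb M^{2,\beta}\times\mathbb M^{1,\beta}$. Solutions will lie in the Banach space $X^\beta$ of those $z\in Y_0$ for which

$$\|z\|_{X^\beta}=\|z\|_\infty+[z]_\beta+\|\nabla z\|_{2,\beta}<\infty,\qquad[z]_\beta=\sup_{X,\ r\le1}r^{-\beta}\operatorname*{osc}_{U_r(X)}z .$$

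Closed balls of $X^\beta$ are compact in $C(\overline Q_T)$ and closed in $Y$. The norms of $X^\beta$ and $D^\beta$ computed on $\overline Q_t$ are denoted by $\|\cdot\|_{(t)}$, with $\|\cdot\|_{(t)}=0$ for $t\le0$.

Fix $\Lambda\ge1$. A measurable field $A$ of linear maps on $\mathbb R^{n\times N}$ is called *$\Lambda$-elliptic* if it acts row by row, $|A|\le\Lambda$, and $A\xi\cdot\xi\ge\Lambda^{-1}|\xi|^2$. For such a field consider

$$\partial_tz-\operatorname{Div}(A\nabla z)=m-\operatorname{Div}\xi,\qquad\xi\in L^2(Q_T),\ m\in L^1(\omega). \tag{12}$$

Steklov averages of $z\in Y$ converge uniformly and in $L^2(H^1)$. Hence a solution $z\in Y_0$ can be used as a test function, and

$$\sup_t\|z(t)\|^2_{L^2(\Omega)}+\|\nabla z\|_2^2\le C\big(\|\xi\|_2^2+\|z\|_\infty\|m\|_1\big). \tag{13}$$

We use three classical results. The first two concern scalar equations with bounded measurable uniformly elliptic coefficients in a cylinder $P_R$ ([13, Chapter III], [15, Chapter VI]).

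**(R1)** There is $\alpha\in]0,1[$, depending only on $N$ and the ellipticity constants, such that weak solutions with bounded $\xi,m$ are $\alpha$-Hölder continuous in $P_{R/2}$ for the parabolic distance. If $\xi=0$ and $m=0$, then for $r\le R/2$,
$$(\operatorname{osc}_{P_r}w)^2\le C(r/R)^{2\alpha}R^{-N-2}\int_{P_R}w^2.$$

**(R2)** For continuous data on the parabolic boundary of $P_R$, the homogeneous equation has a local weak solution in $C(\overline P_R)$ taking these data. It obeys the maximum principle.

**(R3)** ([6, Chapter III, Lemma 2.1]) Let $0<s_2<s_1$. Let $\phi\ge0$ be nondecreasing, with
$$\phi(r)\le C_0\big((r/R)^{s_1}+\epsilon\big)\phi(R)+BR^{s_2}\quad\text{for }r\le R\le R_0.$$
If $\epsilon\le\epsilon_0(C_0,s_1,s_2)$, then $\phi(r)\le C(C_0,s_1,s_2)\,(R_0^{-s_2}\phi(R_0)+B)\,r^{s_2}$ for $r\le R_0$.

**Lemma 3.1.** *There are $\alpha,r_0\in]0,1[$, $k_0\ge1$ and $C$, depending only on $n,\Omega,\Lambda$, with the following property. Let $z\in Y$ solve (12), let $X=(x,t)\in\overline Q_T$, and put $R_X=\min(r_0,\sqrt t)$. For $0<r\le R\le R_X$,*

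$$\int_{U_r(X)}|\nabla z|^2\le C\Big(\frac rR\Big)^{N+2\alpha}\int_{U_R(X)}|\nabla z|^2+C\int_{U_R(X)}|\xi|^2+C\operatorname*{osc}_{U_R(X)}z\int_{U_R(X)}|m|\,d\omega. \tag{14}$$

*For $0<\beta<1$ and $k_0r\le R_X$,*

$$\operatorname*{osc}_{U_r(X)}z\le C_\beta\,r^\beta\big(\|\nabla z\|_{2,\beta}+\|(\xi,m)\|_{D^\beta}\big). \tag{15}$$

*Proof.* Near a boundary point, flatten $\Gamma$ by a bi-Lipschitz map with Jacobian $1$ and extend $z$ evenly. Testing with $\chi(x',x_N)+\chi(x',-x_N)$ shows that the extension solves an equation of the same form in a full cylinder. There $m$ is a measure with a part carried by $\{x_N=0\}$. Radii are distorted by at most a fixed factor, and (14) is trivial when $r/R$ is bounded below. So it suffices to treat one component in cylinders $P_r$.

Take a smooth nonnegative weight of integral $1$, rescaled to $B_r$. By the equation, the weighted spatial mean of $z$ varies over the time interval of $P_r$ by at most
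$$Cr^{-N-1}\int_{P_r}(|\nabla z|+|\xi|)+Cr^{-N}|m|(P_r).$$
With Poincaré's inequality in $B_r$, this gives

$$\inf_{c\in\mathbb R}\int_{P_r}|z-c|^2\le Cr^2\int_{P_r}(|\nabla z|^2+|\xi|^2)+Cr^{2-N}|m|(P_r)^2. \tag{16}$$

The right side is at most $Cr^{N+2+2\beta}$ times the square of the bracket in (15). Summing the differences of the means of $z$ over dyadic cylinders yields (15).

Now let $w$ be given by (R2), with $w=z$ on the parabolic boundary of $P_R$. Then $|z-w|\le\operatorname{osc}_{P_R}z$. The function $(|z-w|-\epsilon)^+\operatorname{sgn}(z-w)$ is continuous, belongs to $L^2(H^1)$, and vanishes near the parabolic boundary. We use it as a test function in the equation of $z-w$, by means of Steklov averages, and let $\epsilon\to0$. This gives

$$\int_{P_R}|\nabla(z-w)|^2\le C\int_{P_R}|\xi|^2+C\operatorname*{osc}_{P_R}z\ |m|(P_R).$$

For $r\le R/4$, Caccioppoli's inequality, (R1), and (16) applied to $w$ give

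$$\int_{P_r}|\nabla w|^2\le Cr^N(\operatorname*{osc}_{P_{2r}}w)^2\le C(r/R)^{N+2\alpha}\int_{P_R}|\nabla w|^2 .$$

The last two estimates imply (14). □

From now on $0<\beta<\alpha$.

**Proposition 3.1.** *Let $\mathcal A(x,t,\zeta)$ be measurable in $(x,t)$ and $C^1$ in $\zeta$. Suppose that $\mathcal A(\cdot,0)=0$ and that $\mathcal A_\zeta(\cdot,\zeta)$ is $\Lambda$-elliptic for all $\zeta$. For $(\xi,m)\in D^\beta$, the equation*
$$\partial_tz-\operatorname{Div}\mathcal A(\cdot,\nabla z)=m-\operatorname{Div}\xi$$
*has a unique solution in $Y_0$. It satisfies*

$$\|z\|_{(t)}\le C_1\|(\xi,m)\|_{(t)}\quad(0<t\le T),\qquad C_1=C_1(n,\Omega,T,\Lambda,\beta).$$

*Proof.* We have $\mathcal A(\nabla z_1)-\mathcal A(\nabla z_2)=A\nabla(z_1-z_2)$ with $A$ $\Lambda$-elliptic. So solutions, and differences of solutions, satisfy equations of the form (12). Uniqueness follows from (13).

Suppose first that the data are bounded. The theory of monotone operators [16, Chapter 2] provides a solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$. Extend it, and the data, by zero for $t<0$. After flattening, a bounded surface density $m$ is the $x_N$-derivative of the bounded function $m1_{\{x_N>0\}}$. By (R1), the number $\mathsf h=\|z\|_\infty+[z]_\beta$ is therefore finite.

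Put $\mathsf s=\|(\xi,m)\|_{D^\beta}$. Thanks to the extension, Lemma 3.1 applies with $R_X=r_0$. From (13), (14) and (R3),
$$\|\nabla z\|_{2,\beta}^2\le C(\mathsf s^2+\mathsf h\mathsf s).$$
From (15) and $z(0)=0$ we get $\mathsf h\le C(\|\nabla z\|_{2,\beta}+\mathsf s)$. Hence $\|z\|_{X^\beta}\le C_1\mathsf s$. The same argument applies on $\overline Q_t$, with the same constant.

Truncating general data does not increase their norms. The corresponding solutions are bounded in $X^\beta$. By (13) and compactness they converge in $Y$, and the limit has the required properties. □

The next lemma makes lower order terms small.

**Lemma 3.2.** *For every $K>0$ there is $\Theta>0$ such that the equivalent norms $|\cdot|_*=\sup_t\exp(-\Theta t)\|\cdot\|_{(t)}$ on $X^\beta$ and $D^\beta$ have the following property. If $z\in X^\beta$, $W\geq 0$, $\|W\|_{1,2\beta}\le K$, and*

$$|\xi|\le W^{1/2}|z|,\qquad|m|\le W^{1/2}|\nabla z|+W|z|,$$

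*then $C_1|(\xi,m)|_*\le\frac12|z|_*$.*

*Proof.* Fix $0<\varrho\le1$ and $t\le T$. Since $z(0)=0$,
$$\sup_{\overline Q_t}|z|\le\|z\|_{(t-\varrho^2)}+\varrho^\beta\|z\|_{(t)}.$$
This controls $W^{1/2}|z|$ and $W|z|$. For $X\in\overline Q_s$, the Cauchy–Schwarz inequality gives

$$\int_{U_r(X)}W^{1/2}|\nabla z|\le K^{1/2}r^{N+2\beta}\|z\|_{(s)} .$$

Let $X\in\overline Q_t$ and split $U_r(X)$ at the time $t-\varrho^2$. The earlier part contributes at most $K^{1/2}r^{N+\beta}\|z\|_{(t-\varrho^2)}$. If $r>\varrho$, the later part is covered by $C(r/\varrho)^N$ cylinders of radius $\varrho$. So in all cases it contributes at most
$$Cr^N\min(r,\varrho)^{2\beta}\|z\|_{(t)}\le Cr^{N+\beta}\varrho^\beta\|z\|_{(t)}.$$

Thus $\|(\xi,m)\|_{(t)}\le C(\varrho^\beta\|z\|_{(t)}+\|z\|_{(t-\varrho^2)})$ with $C$ independent of $\varrho$, and
$$|(\xi,m)|_*\le C\big(\varrho^\beta+\exp(-\Theta\varrho^2)\big)|z|_*.$$
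Choose $\varrho$ small, and then $\Theta$ large. □

Denote by $\mathbf L(\Lambda,\beta,K)$ the class of operators

$$\mathcal Lz=\partial_tz-\operatorname{Div}(A\nabla z+bz)+c\nabla z+c_0z$$

such that $A$ is $\Lambda$-elliptic and $\||b|^2+|c|^2+|c_0|\|_{1,2\beta}\le K$. The coefficients $b,c,c_0$ may couple the components.

**Proposition 3.2.** *i) For $\mathcal L\in\mathbf L(\Lambda,\beta,K)$ and $(\xi,m)\in D^\beta$, the equation $\mathcal Lz=m-\operatorname{Div}\xi$ has a unique solution in $X^\beta$. It satisfies $\|z\|_{X^\beta}\le C_2\|(\xi,m)\|_{D^\beta}$, with $C_2$ uniform over the class.*

*ii) Let also $\mathcal L_j\in\mathbf L(\Lambda,\beta,K)$, and let $(\xi_j,m_j)$ be bounded in $D^\beta$. Suppose that $A_j\to A$ in measure, $(b_j,c_j,\xi_j)\to(b,c,\xi)$ in $L^2$, and $c_{0j}\to c_0$ in $L^1(\omega)$. Suppose finally that*

$$\int_{B\times I}(m_j-m)\,d\omega\to0\quad\text{for all Borel sets }B\subset\overline\Omega\text{ and all intervals }I. \tag{17}$$

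*Then the corresponding solutions $z_j$ converge to $z$ in $Y$.*

*Proof.* i) Map $z$ to the solution of (12) with data $(\xi-bz,\ m-c\nabla z-c_0z)$. By Proposition 3.1 and Lemma 3.2, this is a contraction of ratio $1/2$ for $|\cdot|_*$.

ii) The sequence $(z_j)$ is bounded in $X^\beta$. Any subsequence has a further subsequence converging uniformly, and weakly in $L^2(H^1)$. We can pass to the limit in (3). For the term $m_j$ we use (17), the bound in $L^1(\omega)$, and uniform approximation of $\chi$ by simple functions. By i) the limit is $z$, so $\|z_j-z\|_\infty\to0$.

Now $z_j-z$ solves (12) with the field $A_j$. Its first datum is
$$\xi_j-\xi-(A_j-A)\nabla z-b_jz_j+bz,$$
which tends to $0$ in $L^2$. Its second datum is bounded in $L^1(\omega)$. We conclude by (13). □

By uniqueness, the solution in i) does not change when $\beta$ is decreased.

**Theorem 3.1.** *Assume (A1)–(A3) and let $(y,v,T)$ be a process. For all sufficiently small $\beta>0$ and every $\tau>0$, $\nabla y$ belongs to $\mathbb M^{2,\beta}$ on $\overline\Omega\times[\tau,T]$. If $y_0$ is Hölder continuous, this also holds for $\tau=0$.*

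*Proof.* The bounded function $y$ solves (12) with
$$A=\int_0^1a_\zeta(\cdot,y,s\nabla y)\,ds,\qquad \xi=-a(\cdot,y,0),\qquad m=-f(\cdot,y,\nabla y,v).$$
Take $\beta<\alpha$ with $2\beta\le\gamma_0$. By (11),

$$|\xi|^2+|m|\le W+C|\nabla y|^2\quad\text{for some }W\in\mathbb M^{1,2\beta}. \tag{18}$$

Let $\phi(r)=\int_{U_r(X)}|\nabla y|^2$, where $X\in\overline\Omega\times[\tau,T]$. For $r\le R\le\min(r_0,\sqrt\tau)$, (14) gives

$$\phi(r)\le C\Big((r/R)^{N+2\alpha}+\operatorname*{osc}_{U_R(X)}y\Big)\phi(R)+C'R^{N+2\beta}.$$

Since $y$ is uniformly continuous, (R3) applies with some $R_0$ independent of $X$. This proves the first assertion.

If $y_0$ is Hölder continuous, decrease $\beta$ so that $y_0$ extends to a function in $C^{0,2\beta}(\mathbb R^N)$. Let $\hat y(t)$ be its mollification at scale $\sqrt t$. Then $|\partial_t\hat y|+|\nabla\hat y|^2\le Ct^{\beta-1}$, and $t^{\beta-1}1_\Omega\in\mathbb M^{1,2\beta}$. Hence $y-\hat y\in Y_0$ solves an equation (12) whose data satisfy (18), with $y-\hat y$ in place of $y$. Extend it by zero for $t<0$ and repeat the argument. □

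## 4 Adjoint state

Let $\mathcal L\in\mathbf L(\Lambda,\beta,K)$, and denote by $z_{\xi,m}$ the solution given by Proposition 3.2.

**Theorem 4.1.** *Let $\ell$ be a continuous linear form on $Y_0$. There is a unique $p\in L^1(0,T;W^{1,1}(\Omega))$ such that*

$$\ell(z_{\xi,m})=\int_{\overline Q_T}(\xi\cdot\nabla p+m\cdot p)\,d\omega \tag{19}$$

*for all bounded $(\xi,m)$. For every $(\xi,m)\in D^\beta$,*

$$\int_{\overline Q_T}\big(|\xi||\nabla p|+|m||p|\big)\,d\omega\le C\|\ell\|\,\|(\xi,m)\|_{D^\beta}, \tag{20}$$

*and the Green formula (19) still holds. Moreover, $p\in L^{\delta'}(0,T;W^{1,d'}(\Omega))$ whenever $\frac N{2d}+\frac1\delta<\frac12$.*

*Proof.* For $s<\infty$ large, $L^s(Q_T)\times L^s(\omega)$ embeds in $D^\beta$. On this space the form $(\xi,m)\mapsto\ell(z_{\xi,m})$ is therefore represented by a pair $(P,p)\in L^{s'}(Q_T)\times L^{s'}(\omega)$.

Let $\xi\in C^1(\overline Q_T)$, and take $m=\operatorname{div}\xi$ in $Q_T$ and $m=-\xi n_\Gamma$ on $\Sigma_T$. Then $z_{\xi,m}=0$, so

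$$\int_{Q_T}(\xi\cdot P+p\cdot\operatorname{div}\xi)\,dxdt=\int_{\Sigma_T}p\cdot\xi n_\Gamma\,dsdt .$$

Compactly supported fields $\xi$ show that $P=\nabla p$. General ones then show that $p|_{\Sigma_T}$ is the trace of $p|_{Q_T}$. Uniqueness is immediate from (19).

Let $(\xi,m)\in D^\beta$. Apply (19) to the bounded data
$$\min(|\xi|,k)\frac{\nabla p}{|\nabla p|},\qquad \min(|m|,k)\frac p{|p|},$$
with the convention $0/0=0$. Their norm in $D^\beta$ is at most that of $(\xi,m)$. Proposition 3.2 i) and monotone convergence give (20). Next apply (19) to the truncations of $(\xi,m)$. The left side converges by Proposition 3.2 ii), and the right side by (20) and dominated convergence.

Finally, let $\beta'=\min(\beta,1-\frac Nd-\frac2\delta)$. By Hölder's inequality, $L^\delta(0,T;L^d(\Omega))$ embeds in $\mathbb M^{2,\beta'}\cap\mathbb M^{1,\beta'}$. The last assertion follows by duality from (20), written for $\beta'$. □

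We call $p$ the solution of $\mathcal L^*p=\ell$. It satisfies the usual weak formulation. Indeed, every $\chi\in C^1(\overline Q_T)$ with $\chi(0)=0$ equals $z_{\xi,m}$ for
$$\xi=A\nabla\chi+b\chi,\qquad m=1_\Omega\partial_t\chi+c\nabla\chi+c_0\chi.$$

In the rest of the paper we write $T$ for $\bar T$, except in §6.4. We fix $\Lambda=2\eta(2T+\|\bar y\|_\infty+1)$, and $\beta<\alpha$ so small that (11) holds and Theorem 3.1 applies to $\bar y$. On each interval $[\tau,T]$ with $\tau>0$, the linearized operator

$$\bar{\mathcal L}z=\partial_tz-\operatorname{Div}(\bar a_\zeta\nabla z+\bar a_yz)+\bar f_\zeta\nabla z+\bar f_yz$$

belongs to some class $\mathbf L(\Lambda,\beta,K)$. Equation (7) on $[\tau,T]$ means $\bar{\mathcal L}^*p=\ell$, where

$$\ell(z)=\nu\int(\bar F_y\cdot z+\bar F_\zeta\cdot\nabla z)\,d\omega+\langle\varpi,z\rangle \tag{21}$$

and functions vanishing at $t=\tau$ are extended by zero to $[0,\tau]$. Extending the data by zero to an earlier time extends $z_{\xi,m}$ by zero. So the solutions for different $\tau$ agree, and they define one function $p$ on $]0,T[$.

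One may take $\tau=0$ if $y_0$ is Hölder continuous. The same is true for any $y_0\in C(\overline\Omega)$ in the semilinear case of [21], where the coefficients of $\bar{\mathcal L}$ do not involve $\nabla\bar y$.

## 5 A problem on a fixed time interval

Let $\varphi\in C^1([0,T])$ with $\varphi(0)=0$ and $\varphi'>0$, and let $w\in V_{ad}(T)$. Suppose that $z\in Y$ solves

$$\partial_tz-\operatorname{Div}\big(\varphi'a(x,\varphi,z,\nabla z)\big)+\varphi'f(x,\varphi,z,\nabla z,w)=0,\qquad z(0)=y_0. \tag{22}$$

By a change of variable in (3), $(z\circ\varphi^{-1},w\circ\varphi^{-1},\varphi(T))$ is a process. Its cost is

$$\int_{\overline Q_T}\varphi'F(x,\varphi,z,\nabla z,w)\,d\omega+L(\varphi(T),z(T)). \tag{23}$$

It satisfies (2) if and only if $\Phi(\varphi(t),z(t))\in\mathcal C$ on $[0,T]$ and $\Psi(\varphi(T),z(T))\in\mathcal T$.

### 5.1 Preliminary results

A *variation* is a pair $(\theta,w)\in C^1([0,T])\times V_{ad}(T)$ such that $\theta=0$ and $w=\bar v$ for $t\le\tau$, for some $\tau\in]0,t_0[$. Write $\Delta_wf=f(\cdot,\bar y,\nabla\bar y,w)-\bar f$, and similarly for $F$ and $H$. The pair

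$$\xi=-\theta'\bar a-\theta\bar a_t,\qquad m=-\theta'\bar f-\theta\bar f_t-\Delta_wf \tag{24}$$

belongs to $D^\beta$. Let $h\in X^\beta$ solve $\bar{\mathcal L}h=m-\operatorname{Div}\xi$ on $[\tau,T]$, and extend it by zero. Set

$$\delta J=\int\big(\bar F_y\cdot h+\bar F_\zeta\cdot\nabla h+\theta'\bar F+\theta\bar F_t+\Delta_wF\big)d\omega+\bar L_t\theta(T)+\bar L_yh(T).$$

Fix variations $(\theta_i,w_i)$, $1\le i\le k$, with a common $\tau$, and let $\xi_i,m_i,h_i,\delta J_i$ be the associated quantities. In the rest of this section the spaces $\mathbb M^{s,\beta}$, $X^\beta$, $D^\beta$ are taken on $[\tau,T]$. Put

$$W_0=\bar W+\sum_i|w_i|\in\mathbb M^{1,2\beta},\qquad\Pi=\Big\{\rho\in[0,1]^k\ \Big|\ \sum_i\rho_i=1\Big\}.$$

**Lemma 5.1.** *For $0<\epsilon\le1$ and $\rho\in\Pi$, there are disjoint sets $E_i\subset[\tau,T]$ of measure $\epsilon\rho_i(T-\tau)$ with the following properties. For fixed $\epsilon$, $1_{E_i}$ depends continuously on $\rho$ in $L^1$. Moreover,*

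$$\|\epsilon^{-1}1_{E_i}W_0\|_{1,\beta}\le1+\|W_0\|_{1,2\beta},\qquad\Big|\int_{B\times I}(\epsilon^{-1}1_{E_i}-\rho_i)\,u\,d\omega\Big|\le\epsilon^{1+N/\beta} \tag{25}$$

*for $u\in\{W_0,\Delta_{w_i}f,\Delta_{w_i}F\}$, all Borel sets $B\subset\overline\Omega$ and all intervals $I\subset[\tau,T]$.*

*Proof.* Divide $[\tau,T]$ into $j$ equal intervals. At the beginning of each, place $k$ consecutive subintervals of relative lengths $\epsilon\rho_1,\dots,\epsilon\rho_k$. Let $E_i$ be the union of the $i$-th subintervals.

The function $\epsilon^{-1}1_{E_i}-\rho_i$ is bounded by $1/\epsilon$ and has a primitive bounded by $T/j$. For $u\in C^1$, an integration by parts in time shows that the integral in (25) tends to $0$ as $j\to\infty$, uniformly in $\rho,B,I$. By density the same holds for every $u\in L^1(\omega)$. We choose $j=j(\epsilon)$ so that the second inequality in (25) holds.

If $r^\beta\le\epsilon$, then
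$$\epsilon^{-1}\int_{U_r(X)}W_0\,d\omega\le\|W_0\|_{1,2\beta}\,r^{N+\beta}.$$
If $r^\beta>\epsilon$, the second inequality gives
$$\epsilon^{-1}\int_{U_r(X)}1_{E_i}W_0\,d\omega\le\int_{U_r(X)}W_0\,d\omega+r^{N+\beta}.$$
This proves the first inequality. □

### 5.2 Derivative of the state variable

Let $\varphi^{\epsilon,\rho}(t)=t+\epsilon\sum_i\rho_i\theta_i(t)$. Let $w^{\epsilon,\rho}=w_i$ for $t\in E_i$, and $w^{\epsilon,\rho}=\bar v$ at all other times.

**Theorem 5.1.** *For small $\epsilon$ and all $\rho\in\Pi$, equation (22) with $(\varphi,w)=(\varphi^{\epsilon,\rho},w^{\epsilon,\rho})$ has a solution $z^{\epsilon,\rho}\in Y$, equal to $\bar y$ on $[0,\tau]$, with the following properties. The solution and its cost $J^{\epsilon,\rho}$, given by (23), are continuous in $\rho$. As $\epsilon\to0$, uniformly in $\rho$,*

$$\frac{z^{\epsilon,\rho}-\bar y}\epsilon\to\sum_i\rho_ih_i\ \text{ in }Y,\qquad\frac{J^{\epsilon,\rho}-\bar J}\epsilon\to\sum_i\rho_i\,\delta J_i .$$

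*Proof.* Take $\epsilon$ so small that $\frac12\le\varphi'\le2$. Write
$$a^{\epsilon,\rho}(y,\zeta)=\varphi'a(x,\varphi,y,\zeta),\qquad a^{\epsilon,\rho}[z]=a^{\epsilon,\rho}(z,\nabla z).$$
Define $f^{\epsilon,\rho}[z]$ and $F^{\epsilon,\rho}[z]$ in the same way, with the control $w^{\epsilon,\rho}$.

Suppose that $z_1-\bar y$ and $z_2-\bar y$ lie in the unit ball of $X^\beta$. Averaging derivatives along the segment from $z_2$ to $z_1$ gives

$$\begin{aligned}a^{\epsilon,\rho}[z_1]-a^{\epsilon,\rho}[z_2]&=A\nabla(z_1-z_2)+b(z_1-z_2),\\ f^{\epsilon,\rho}[z_1]-f^{\epsilon,\rho}[z_2]&=c\nabla(z_1-z_2)+c_0(z_1-z_2).\end{aligned}$$

Here $A$ is $\Lambda$-elliptic, and

$$|b|^2+|c|^2+|c_0|\le C\,(W_0+|\nabla z_1|^2+|\nabla z_2|^2). \tag{26}$$

We take $C$ so large that also $|a_y^{\epsilon,\rho}(y,\nabla\bar y)|^2\le CW_0$ for $|y|\le\|\bar y\|_\infty+1$. The norm in $\mathbb M^{1,2\beta}$ of the right side of (26) is bounded by a constant $K$ independent of $\epsilon,\rho,z_1,z_2$. So these coefficients define an operator $\mathcal L^{\epsilon,\rho}[z_1,z_2]\in\mathbf L(\Lambda,\beta,K)$. We use the norms $|\cdot|_*$ associated with this $K$.

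*Step 1. The residual.* Put $\xi^{\epsilon,\rho}=\bar a-a^{\epsilon,\rho}[\bar y]$ and $m^{\epsilon,\rho}=\bar f-f^{\epsilon,\rho}[\bar y]$. Then $|\xi^{\epsilon,\rho}|\le C\epsilon W_0^{1/2}$, and

$$-m^{\epsilon,\rho}=\big\{\varphi'f(x,\varphi,\bar y,\nabla\bar y,w)-f(x,t,\bar y,\nabla\bar y,w)\big\}+\sum_i1_{E_i}\Delta_{w_i}f. \tag{27}$$

The term in braces is bounded by $C\epsilon W_0$, and $|\Delta_{w_i}f|\le CW_0$. By (25),

$$\|(\xi^{\epsilon,\rho},m^{\epsilon,\rho})\|_{D^\beta}\le C_3\epsilon. \tag{28}$$

Let $\epsilon\to0$ and $\rho\to\hat\rho$ along a sequence. By dominated convergence, $\xi^{\epsilon,\rho}/\epsilon\to\sum\hat\rho_i\xi_i$ in $L^2$. Since $w=\bar v$ outside a set of measure $O(\epsilon)$, the term in braces divided by $\epsilon$ converges in measure to $\sum\hat\rho_i(\theta_i'\bar f+\theta_i\bar f_t)$. Being dominated, it converges in $L^1(\omega)$. With (25), this shows that $m^{\epsilon,\rho}/\epsilon\to\sum\hat\rho_im_i$ in the sense of (17).

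*Step 2. Existence.* The set $\mathcal B=\{e\in X^\beta\mid|e|_*\le2C_1C_3\epsilon\}$ is convex and closed in $Y$. For small $\epsilon$ it lies in the unit ball of $X^\beta$. For $e\in\mathcal B$, let $\tilde e$ solve

$$\partial_t\tilde e-\operatorname{Div}\big(a^{\epsilon,\rho}(\bar y+e,\nabla\bar y+\nabla\tilde e)-\bar a\big)=\bar f-f^{\epsilon,\rho}[\bar y+e],\qquad\tilde e(\tau)=0 .$$

This is the equation of Proposition 3.1 with
$$\mathcal A(\zeta)=a^{\epsilon,\rho}(\bar y+e,\nabla\bar y+\zeta)-a^{\epsilon,\rho}(\bar y+e,\nabla\bar y).$$
Its data are the sum of $(\xi^{\epsilon,\rho},m^{\epsilon,\rho})$ and of

$$\big(a^{\epsilon,\rho}[\bar y]-a^{\epsilon,\rho}(\bar y+e,\nabla\bar y),\ \ f^{\epsilon,\rho}[\bar y]-f^{\epsilon,\rho}[\bar y+e]\big).$$

Lemma 3.2 applies to the latter pair, with $z=e$. Hence $|\tilde e|_*\le C_1C_3\epsilon+\frac12|e|_*$, and so $\tilde e\in\mathcal B$.

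For $e_1,e_2\in\mathcal B$, estimate (13) and the bound on $a_y$ give

$$\|\tilde e_1-\tilde e_2\|^2_{L^2(H^1)}\le C\|e_1-e_2\|_\infty^2+C\|\tilde e_1-\tilde e_2\|_\infty\big\|f^{\epsilon,\rho}[\bar y+e_1]-f^{\epsilon,\rho}[\bar y+e_2]\big\|_1. \tag{29}$$

By (A3) and Vitali's theorem, $e\mapsto f^{\epsilon,\rho}[\bar y+e]$ is bounded and continuous from $\mathcal B\subset Y$ into $L^1(\omega)$. Since $\mathcal B$ is compact for the uniform norm, (29) shows that $e\mapsto\tilde e$ is continuous in $Y$.

Any sequence $(e_j)$ in $\mathcal B$ has a subsequence along which $e_j$ and $\tilde e_j$ converge uniformly. By (29), $(\tilde e_j)$ is then a Cauchy sequence in $Y$. Schauder's theorem therefore gives a fixed point $e$. The function $z^{\epsilon,\rho}=\bar y+e$, with $e=0$ on $[0,\tau]$, solves (22).

*Step 3. Continuity in $\rho$.* Fix $\epsilon$, let $\rho^j\to\rho$, and write $z_j,z$ for the corresponding solutions. The difference $z_j-z$ solves the linear equation with operator $\mathcal L^{\epsilon,\rho^j}[z_j,z]$ and data

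$$\big(a^{\epsilon,\rho}[z]-a^{\epsilon,\rho^j}[z],\ \ f^{\epsilon,\rho}[z]-f^{\epsilon,\rho^j}[z]\big).$$

These data are bounded in $D^\beta$, and they tend to $0$ in $L^2\times L^1$ by dominated convergence. Treating small and large radii separately, we see that they tend to $0$ in $D^{\beta/2}$. Proposition 3.2 i) with the exponent $\beta/2$ gives $z_j\to z$ in $Y$. The costs converge by (A4) and Vitali's theorem.

*Step 4. Expansions.* Since $\Pi$ is compact, it suffices to argue along sequences $\epsilon\to0$, $\rho\to\hat\rho$. The quotient $(z^{\epsilon,\rho}-\bar y)/\epsilon$ solves the linear equation with operator $\mathcal L^{\epsilon,\rho}[z^{\epsilon,\rho},\bar y]$ and data $(\xi^{\epsilon,\rho},m^{\epsilon,\rho})/\epsilon$.

By Step 2, $z^{\epsilon,\rho}\to\bar y$ in $Y$. Hence the coefficients converge in measure to those of $\bar{\mathcal L}$. By (26) and Vitali's theorem, $b$ and $c$ converge in $L^2$, and $c_0$ converges in $L^1(\omega)$. Step 1 and Proposition 3.2 ii) now give the first expansion.

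In the same way, the averages of $F_y^{\epsilon,\rho}$ and $F_\zeta^{\epsilon,\rho}$ along the segment converge to $\bar F_y$ in $L^1(\omega)$ and to $\bar F_\zeta$ in $L^2$. Therefore

$$\epsilon^{-1}\int\big(F^{\epsilon,\rho}[z^{\epsilon,\rho}]-F^{\epsilon,\rho}[\bar y]\big)d\omega\to\sum_i\hat\rho_i\int(\bar F_y\cdot h_i+\bar F_\zeta\cdot\nabla h_i)\,d\omega .$$

The decomposition (27), written for $F$, together with (25) gives

$$\epsilon^{-1}\int\big(F^{\epsilon,\rho}[\bar y]-\bar F\big)d\omega\to\sum_i\hat\rho_i\int(\theta_i'\bar F+\theta_i\bar F_t+\Delta_{w_i}F)\,d\omega .$$

Since $L$ is $C^1$, the second expansion follows. □

## 6 Proof of the main results

### 6.1 The set of variations

Set $\mathcal Z=\mathbb R\times C(S\times[t_0,T])\times Z$ and

$$\mathcal K=\,]-\infty,0]\times(\widetilde{\mathcal C}-\bar\Phi)\times(\mathcal T-\bar\Psi).$$

This convex set contains $0$. By (A5), its closed linear span $\mathcal Z_0$ has finite codimension, and its interior $\mathcal O$ in $\mathcal Z_0$ is nonempty, hence dense in $\mathcal K$. Let $\pi$ be a continuous projection with kernel $\mathcal Z_0$ onto a finite dimensional subspace $\mathcal Z_1$.

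To each variation we associate the vector

$$R(\theta,w)=\big(\delta J,\ \ \theta\bar\Phi_t+\bar\Phi_yh,\ \ \theta(T)\bar\Psi_t+\bar\Psi_yh(T)\big)\in\mathcal Z .$$

Let $\mathcal R$ be the convex hull of these vectors. It contains $R(0,\bar v)=0$. For finitely many variations, with $z=z^{\epsilon,\rho}$ and $\varphi=\varphi^{\epsilon,\rho}$, put

$$R_\epsilon(\rho)=\epsilon^{-1}\big(J^{\epsilon,\rho}-\bar J,\ \ \Phi(\varphi(\cdot),z(\cdot))-\bar\Phi,\ \ \Psi(\varphi(T),z(T))-\bar\Psi\big).$$

By Theorem 5.1, (A5) and the compactness of the curve $t\mapsto(t,\bar y(t))$, the map $R_\epsilon$ is continuous on $\Pi$ and converges uniformly to $\rho\mapsto\sum\rho_iR(\theta_i,w_i)$.

For small $\epsilon$, the associated processes are close to $(\bar y,\bar v,T)$, uniformly in $\rho$. They also satisfy $\Phi(\varphi(t),z(t))\in\mathcal C$ on $[0,t_0]$. Indeed, nothing is changed on $[0,\tau]$, and by (5) the compact set $\bar\Phi([\tau,t_0])$ lies in $\operatorname{int}\mathcal C$.

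If $R_\epsilon(\rho)$ belonged to $\mathcal O$, then $\epsilon R_\epsilon(\rho)$ would belong to $\mathcal K$ and have a negative first component. This contradicts local optimality. Hence

$$R_\epsilon(\Pi)\cap\mathcal O=\emptyset\quad\text{for small }\epsilon. \tag{30}$$

### 6.2 Multipliers

**Proposition 6.1.** *Under the assumptions of Theorem 2.1, there is a nonzero form $(\nu,\lambda,\mu)\in\mathcal Z'$ which is nonnegative on $\mathcal R$ and nonpositive on $\mathcal K$. If the solution is calm, one may take $\nu=1$.*

*Proof.* Suppose first that $0$ is not interior to $\pi(\mathcal R)$ in $\mathcal Z_1$. Then some nonzero linear form on $\mathcal Z_1$ is nonnegative on $\pi(\mathcal R)$. Its composition with $\pi$ vanishes on $\mathcal K$ and has the required properties.

Suppose now that $0$ is interior to $\pi(\mathcal R)$, which includes the case $\mathcal Z_1=\{0\}$. Take a simplex in $\pi(\mathcal R)$ with $0$ in its interior, and lift its vertices to $\mathcal R$. This gives a closed ball $B\subset\mathcal Z_1$ centred at $0$ and an affine map $\varsigma:B\to\mathcal R$ with $\pi\varsigma(e)=e$. The convex set $\mathcal R-\mathcal O$ contains the nonempty open set
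$$\{u\in\mathcal Z\mid\pi u\in\operatorname{int}B,\ \varsigma(\pi u)-u\in\mathcal O\}.$$

We claim that $\mathcal R\cap\mathcal O=\emptyset$. Otherwise let $R^*\in\mathcal R\cap\mathcal O$, and put $\hat R(e)=(1-s)R^*+s\varsigma(e)$. For a small fixed $s>0$, the compact set $(\mathrm{id}-\pi)\hat R(B)$ lies in $\mathcal O$. Also $\pi\hat R(e)=se$. There are finitely many variations and an affine map $\rho:B\to\Pi$ such that
$$\hat R(e)=\sum_i\rho_i(e)R(\theta_i,w_i).$$

For small $\epsilon$, the continuous map $e\mapsto e-s^{-1}\pi R_\epsilon(\rho(e))$ sends $B$ into $B$. By Brouwer's theorem, $\pi R_\epsilon(\rho(e))=0$ for some $e\in B$. By uniform convergence,
$$R_\epsilon(\rho(e))=(\mathrm{id}-\pi)R_\epsilon(\rho(e))\in\mathcal O$$
when $\epsilon$ is small. This contradicts (30) and proves the claim.

By the Hahn–Banach theorem, some nonzero continuous form is nonnegative on $\mathcal R-\mathcal O$, hence on $\mathcal R-\mathcal K$. Since $0\in\mathcal R\cap\mathcal K$, it has the required signs.

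Finally, suppose that the solution is calm. Define on $\mathcal Z$

$$\mathcal N(j,z,e)=j+\bar r\max_{t_0\le t\le T}\operatorname{dist}(\bar\Phi(t)+z(t),\mathcal C)+\bar r\operatorname{dist}(\bar\Psi+e,\mathcal T).$$

This function is convex and continuous, and $\mathcal N(0)=0$. Calmness and convexity give
$$0\le\mathcal N(\epsilon R_\epsilon(\rho))\le\epsilon\,\mathcal N(R_\epsilon(\rho)).$$
So $\mathcal N\ge0$ on $\mathcal R$. Separate $\mathcal R$ from the open convex set $\{\mathcal N<0\}$, whose closure contains $\mathcal K$. We obtain a nonzero form which is nonnegative on $\mathcal R$ and nonpositive on $\{\mathcal N<0\}$ and on $\mathcal K$. Every pair $(z,e)$ occurs in $\{\mathcal N<0\}$, so $\nu=0$ would force $(\lambda,\mu)=0$. Thus $\nu>0$, and we normalize. □

### 6.3 Proof of Theorem 2.1

Take $(\nu,\lambda,\mu)$ from Proposition 6.1. Its sign on $\mathcal K$ gives $\nu\ge0$ and (6). Let $p$ be the solution of (7) constructed in Section 4. By (11) and Theorem 3.1, $\bar W\in\mathbb M^{1,2\beta}$ on $[\tau,T]$. Hence Theorem 4.1 yields ii), with $\tau=0$ allowed when $y_0$ is Hölder continuous.

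Let $(\theta,w)$ be a variation. In the inequality $\langle(\nu,\lambda,\mu),R(\theta,w)\rangle\ge0$, the terms containing $h$ add up to $\ell(h)$, with $\ell$ defined by (21). We evaluate them by the Green formula (19) for the data (24), and obtain

$$\int_0^T(\theta'\mathcal H+\theta\mathcal H_1)\,dt+\langle\lambda,\theta\bar\Phi_t\rangle+\theta(T)\big(\nu\bar L_t+\langle\mu,\bar\Psi_t\rangle\big)+\int\Delta_wH\,d\omega\ge0. \tag{31}$$

First take $\theta=0$. Let $(k_j)$ be measurable selections of $K_V$ whose values are dense in each $K_V(x)$. Let $E$ be a measurable subset of $\{(x,t)\mid t>1/i,\ |k_j(x)|\le i\}$, and take $w=k_j$ on $E$ and $w=\bar v$ elsewhere. Then (31) gives $\int_E\Delta_{k_j}H\,d\omega\ge0$. As $E$ and $i$ are arbitrary, $\Delta_{k_j}H\ge0$ almost everywhere, for every $j$. The continuity of $H$ in $v$ gives (9).

Next take $w=\bar v$. Since $\theta$ may be replaced by $-\theta$, (31) is an equality. Insert $\theta(s)=\int_0^s\theta'(t)\,dt$ and apply Fubini's theorem. We find that the left side of (10) has zero integral against $\theta'$. Here $\theta'$ is an arbitrary continuous function vanishing near $0$, so (10) follows.

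If $y_0$ is Hölder continuous, then $\mathcal H_1\in L^1(0,T)$, and (10) shows that $\mathcal H$ has a representative in $BV([0,T])$. The assertion on calm solutions is contained in Proposition 6.1. □

### 6.4 Proof of Proposition 2.1

Let $\Omega$ be the unit ball. Let $\phi$ be radial, smooth away from $0$, zero for $|x|\ge\frac12$, and equal to $\sin(\log|x|)/\log|x|$ near $0$, with $\phi(0)=0$. Then $\phi\in H^1(\Omega)\cap C(\overline\Omega)$, and near $0$,
$$|\Delta\phi|\le \frac{C}{|x|^{2}\,|\log|x||}.$$
So $M=|\Delta\phi|$ belongs to $L^{N/2}(\Omega)$ and satisfies (4) with $\gamma=0$. On the other hand, $\int_0^1|\partial_r\phi|\,dr=\infty$, because $s^{-1}\sin s$ has infinite variation near $+\infty$.

Take $a=\zeta$, $f=\Delta\phi$ in $\Omega$, $g=-v$ and $y_0=\phi$. Let $K_V=\mathbb R$ on $\Gamma$ and $K_V=\{0\}$ in $\Omega$. There is no target, and the state constraint is
$$y(0,t)\le\big((\tfrac12-t)^+\big)^2.$$
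Let $\mathcal G$ be the Dirichlet Green function of $-\Delta$ with pole at $0$, let $\psi(t)=((t-\frac12)^+)^3$, and set

$$J=(T-1)^2+\psi(T)\int_\Omega\mathcal G\,y(T)\,dx-\int_{Q_T}\psi'\mathcal Gy\,dxdt+\int_{\Sigma_T}\Big(v^2-\frac{\psi y}{|\Gamma|}\Big)dsdt .$$

For any process, test the equation of $z=y-\phi$ with $\psi\min(\mathcal G,k)$. The integral $\int_\Omega\nabla z\cdot\nabla\min(\mathcal G,k)$ equals the mean of $z$ on the sphere $\{\mathcal G=k\}$ minus its mean on $\Gamma$. Letting $k\to\infty$, we get

$$J=(T-1)^2+\int_{\Sigma_T}v^2\,dsdt-\int_0^T\psi(t)\,y(0,t)\,dt .$$

This is nonnegative under the state constraint. Hence $(\phi,0,1)$ is a global solution, and it satisfies (5) for any $t_0\in]0,\frac12[$.

The operator $\bar{\mathcal L}$ is the Neumann heat operator, so (7) still defines $p$. Suppose that (6), (7), (9) hold. By (9), the function $v\mapsto\nu v^2+pv$ is minimal over $\mathbb R$ at $v=0$. Thus $p=0$ on $\Sigma_1$.

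By (7), the function $p-\nu\psi\mathcal G$ solves the backward heat equation away from $x=0$, with zero Dirichlet and Neumann data on $\Sigma_1$. Its extension by zero therefore solves that equation in $(\mathbb R^N\setminus\{0\})\times]0,1[$. It is analytic in $x$ there, so it vanishes, and $p=\nu\psi\mathcal G$.

If $\nu=0$, then $p=0$ and (19) gives $\lambda=0$, contrary to (6). So $\nu>0$, and for almost every $t\in]\frac12,1[$,

$$\int_\Omega|\nabla\phi\cdot\nabla p|\,dx=\nu\psi(t)\int_0^1|\partial_r\phi|\,dr=\infty .\qquad\square$$

## References

[1] N. Arada, J. P. Raymond, *Time Optimal Problems with Dirichlet Boundary Controls*, Discrete Contin. Dyn. Syst., Vol. 9 (2003), 1549–1570.

[2] L. Bonifacius, F. Hoppe, H. Meinlschmidt, I. Neitzel, *Optimal Control of Quasilinear Parabolic PDEs with Gradient Terms and Pointwise Constraints on the Gradient of the State*, Math. Control Relat. Fields, Vol. 15 (2025), 1284–1319.

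[3] L. Bonifacius, K. Pieper, *Strong Stability of Linear Parabolic Time-Optimal Control Problems*, ESAIM: COCV, Vol. 25 (2019), Article 1.

[4] E. Casas, *Pontryagin's Principle for State-Constrained Boundary Control Problems of Semilinear Parabolic Equations*, SIAM J. Control Optim., Vol. 35 (1997), 1297–1327.

[5] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, 1983.

[7] M. Giaquinta, M. Struwe, *On the Partial Regularity of Weak Solutions of Nonlinear Parabolic Systems*, Math. Z., Vol. 179 (1982), 437–451.

[8] J. A. Griepentrog, *Maximal Regularity for Nonsmooth Parabolic Problems in Sobolev–Morrey Spaces*, Adv. Differential Equations, Vol. 12 (2007), 1031–1078.

[9] J. A. Griepentrog, L. Recke, *Local Existence, Uniqueness and Smooth Dependence for Nonsmooth Quasilinear Parabolic Problems*, J. Evol. Equ., Vol. 10 (2010), 341–375.

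[10] F. Hoppe, I. Neitzel, *Optimal Control of Quasilinear Parabolic PDEs with State-Constraints*, SIAM J. Control Optim., Vol. 60 (2022), 330–354.

[11] B. Hu, J. Yong, *Pontryagin Maximum Principle for Semilinear and Quasilinear Parabolic Equations with Pointwise State Constraints*, SIAM J. Control Optim., Vol. 33 (1995), 1857–1880.

[12] H. Khanh, B. T. Kien, A. Rösch, *Second-Order Optimality Conditions for Time-Optimal Control Problems Governed by Semilinear Parabolic Equations*, ESAIM: COCV, Vol. 31 (2025), Article 100.

[13] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, Linear and Quasilinear Equations of Parabolic Type, Amer. Math. Soc., Providence, 1968.

[14] X. J. Li, J. Yong, Optimal Control Theory for Infinite Dimensional Systems, Birkhäuser, Boston, 1995.

[15] G. M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.

[16] J. L. Lions, Quelques méthodes de résolution des problèmes aux limites non linéaires, Dunod, Paris, 1969.

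[17] X. Liu, M. Wang, X. Zhang, *Optimal Control Problems with State Constraints for Quasi-Linear Parabolic Equations and Their Linear Approximations*, arXiv:2612.38799 (2026).

[18] N. G. Meyers, *An $L^p$-Estimate for the Gradient of Solutions of Second Order Elliptic Divergence Equations*, Ann. Scuola Norm. Sup. Pisa, Vol. 17 (1963), 189–206.

[19] J. P. Raymond, H. Zidani, *Pontryagin's Principle for State-Constrained Control Problems Governed by Parabolic Equations with Unbounded Controls*, SIAM J. Control Optim., Vol. 36 (1998), 1853–1879.

[20] J. P. Raymond, H. Zidani, *Pontryagin's Principle for Time-Optimal Problems*, J. Optim. Theory Appl., Vol. 101 (1999), 375–402.

[21] J. P. Raymond, H. Zidani, *Time Optimal Problems with Boundary Controls*, Differential Integral Equations, Vol. 13 (2000), 1039–1072.

[22] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier, Vol. 15 (1965), 189–258.

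[23] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York, 1972.
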